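# Diversity Regularized Plurality Voting: Tight Bounds for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Yu and Zhou proposed that pairwise diversity regularizes voting, on the basis of a two-class margin bound in which diversity appears inside a logarithm. We ask how strong this regularization is, and determine it up to absolute constants for every number $K$ of classes. With two classes, diversity changes the worst-case generalization gap by only a constant factor. With more classes it enters as a multiplier of the complexity term: at small margins and a constant error level, it can divide the required sample size by a factor of order $K/\ln K$, and by no more. With very many classes it produces a regime in which the error decays as $m^{-2/3}$ in the sample size $m$. Our upper bound contains the tight two-class margin bound of Larsen and Schalburg, and our lower bound is attained by unweighted sub-ensembles.

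**Key words:** diversity, ensemble pruning, plurality voting, margin bound

## 1 Introduction

An ensemble predicts by a vote of several trained classifiers. In ensemble pruning, a pool of $n$ classifiers is given and a subset is chosen on a validation sample of size $m$. There are exponentially many subsets, so the choice can overfit. A common precaution is to prefer subsets whose members disagree with one another.

Li, Yu and Zhou [18] analyzed this precaution for binary classification. To an ensemble of $k$ classifiers with pairwise diversity $q$ they associated the quantity

$$r=\sqrt{1/k+(1-1/k)(1-q)},$$

which we call the *radius*. They gave a bound at margin $\theta$ whose complexity term contains the factor $\ln(mr)$, and concluded that diversity acts as a regularizer. The size of the effect remains unclear, however. A vote with margin $\theta$ on most examples has $r\ge\theta/2$, and the bound is informative only when $m$ is at least of order $\theta^{-2}$. In that range $\ln(mr)$ has the same order as $\ln m$.

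In this paper we ask how much diversity can reduce overfitting at a given margin, and find that the answer depends on the number $K$ of classes. Consider the votes with radius at most $r$ and empirical $\theta$-margin error at most $\epsilon$. We show that their worst-case generalization gap has order

$$\sqrt{\frac{\epsilon\,\Gamma\ln n}{\theta^2m}},\qquad\text{where}\qquad \Gamma=\ln\Big(1+\frac r{\sqrt\epsilon}\Big)+\frac{\theta\ln(K/\epsilon)}{\ln(1+K\theta)},\tag{1}$$

once $m$ is large enough for this expression to be at most $\epsilon$. The lower bound requires $r\ge200\theta$ and a pool of size at least polynomial in $\theta^{-1}\ln(2/\epsilon)$. Diversity controls the first term of $\Gamma$. The second term is a floor, which dominates for two classes and becomes negligible for many.

Section 2 reviews earlier work. Section 3 proves the upper bound and discusses its consequences, and Section 4 derives a greedy pruning method from the analysis. Section 5 proves the lower bound, and Section 6 concludes.

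## 2 Related Work

Pairwise disagreement has served as a pruning criterion since Margineantu and Dietterich [19], although its usefulness has been questioned [15]. Its interpretation as a regularizer is due to Yu, Li and Zhou [26] for linear classifiers and to [18] for voting. Pairwise statistics also appear in the C-bound [16] and the tandem bound [20]. Those results control the error of a vote through low moments of its margin, and need not approach its empirical margin error as $m$ grows.

Margin bounds originate with Schapire et al. [25], who approximated a vote by a random sub-ensemble. For two classes their bound was sharpened by Gao and Zhou [6], and then by Larsen and Schalburg [17], who matched the lower bounds of Grønlund et al. [9, 10]. In our notation, this tight bound has $\ln(2/\epsilon)$ in place of $\Gamma$. Høgsgaard [11] recently gave a new margin bound for base classes of finite VC-dimension. For more classes, bounds are given in [25] and by Biggs et al. [2], and Maurer's contraction inequality [21] yields a gap of order $\sqrt{\ln n/(\theta^2m)}$ for every $K$. None of these complexity terms depends on the disagreement among voters.

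The closest idea to ours is that of Koltchinskii and Panchenko [14], who showed that a vote is easier to approximate when its members have small variance. For two classes, small variance means low diversity. For many classes, high diversity also makes the variance of each class's share small, and this is the effect we quantify.

Our proofs borrow several tools. We combine the sampling argument of [25] with antithetic multilevel differences from Monte Carlo simulation [4, 7] and with Nesterov's smoothing of a maximum [23]. The lower bound follows [9, 10] in using a random pool and placing errors on undersampled regions. Its factor $\ln K$ is suggested by the VC-dimension of $K$-fold unions [5].

## 3 Diversity and Generalization Performance of Plurality Voting

### 3.1 Basics and Diversity Measure

Let $\mathcal Y=\{0,\dots,K-1\}$ with $K\ge2$. Let $H=\{h_i\}_{i=1}^n$, $n\ge2$, be a fixed pool of classifiers $h_i:\mathcal X\to\mathcal Y$. Write $e_c$ for the unit vectors of $\mathbb R^{\mathcal Y}$ and $u=(1/K,\dots,1/K)$. A *vote* is a function

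$$f(x)=\sum\nolimits_{i=1}^n w_i\,e_{h_i(x)},$$

where $w$ is a probability vector. The vote of a sub-ensemble gives equal weights to its members.

The *margin* of a vector $v$ at label $y$ is $\mathtt{mar}(v,y)=v_y-\max_{c\ne y}v_c$. Let $S=\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d. sample from a distribution $\mathcal D$, and put

$$err_g(f)=P_{\mathcal D}[\mathtt{mar}(f(x),y)\le0],\qquad err_S^\theta(f)=\frac1m\sum\nolimits_{i=1}^m\mathbb I[\mathtt{mar}(f(x_i),y_i)\le\theta].$$

**Definition 1** *The diversity $\mathtt{div}(G)$ of a sub-ensemble $G$ is one minus the average, over pairs of distinct members, of*

$$\mathtt{diff}(h,h')=\frac1m\sum\nolimits_{i=1}^m\frac{K\,\mathbb I[h(x_i)=h'(x_i)]-1}{K-1}.$$

*The radius $\mathtt{rad}(f)\in[0,1]$ of a vote $f$ is defined by*

$$\mathtt{rad}(f)^2=\frac K{K-1}\cdot\frac1m\sum\nolimits_{i=1}^m\|f(x_i)-u\|_2^2 .$$

For $K=2$, the margin and the diversity are exactly those of [18]. Since $\langle e_c-u,e_{c'}-u\rangle=\mathbb I[c=c']-1/K$, the vote of a sub-ensemble $G$ of size $k$ satisfies

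$$\mathtt{rad}(f)^2=1/k+(1-1/k)(1-\mathtt{div}(G)).\tag{2}$$

Throughout, $C$ denotes a positive absolute constant that may change from line to line. Given $\theta,r,\epsilon\in(0,1]$, we define $\Gamma$ by (1) and set

$$M_0=\frac{2^{15}\Gamma}{\theta^2},\qquad M_1=\frac{64\ln K}{\theta\ln(1+K\theta)}.$$

Note that $M_0\ge2^9M_1$ and $M_1\ge32/\theta$.

### 3.2 Theoretical Results

An *$M$-sample* of $f$ is the equally weighted vote of $M$ classifiers drawn independently from $w$. The first lemma shows that a diverse vote is well approximated by a small sample.

**Lemma 1** *If $\mathtt{rad}(f)\le r$ and $g$ is an $M$-sample of $f$ with $M\ge M_0$, then*

$$\frac1m\sum_{i=1}^m\sum_{c\in\mathcal Y}P\big[|g_c(x_i)-f_c(x_i)|>\theta/32\big]\le\epsilon\,(M_0/M)^2 .$$

*Proof.* Put $t=\theta/32$ and $\lambda=M/M_0$. Fix $i$ and let $v=f(x_i)$. Bennett's inequality [3], together with $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$, bounds the term of class $c$ by

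$$2(1+t/v_c)^{-Mt/2}.$$

Call $c$ *light* if $v_c\le2/K$ and *heavy* otherwise. For a light class, concavity gives $\ln(1+t/v_c)\ge\ln(1+K\theta)/64$. By the second term of $\Gamma$, the light classes together contribute at most

$$2K(\epsilon/K)^{8\lambda}\le\epsilon/(2\lambda^2).$$

For a heavy class, put $A=Mt/4\ge2$. Bernoulli's inequality gives $(1+t/v_c)^A\ge(At/(2v_c))^2$. We also have $(1+t/v_c)^A\ge(1+t)^A\ge e^{At/2}$. Multiplying these bounds and using $v_c\le2(v_c-1/K)$, we see that the heavy classes contribute at most

$$512\,\|v-u\|_2^2\,(Mt^2)^{-2}e^{-Mt^2/8}.$$

Let $\ell=\ln(1+r/\sqrt\epsilon)$. Then $Mt^2\ge32\lambda\ell$. The average of $\|v-u\|_2^2$ over $i$ is at most $r^2=\epsilon(e^\ell-1)^2\le\epsilon\ell^2e^{2\ell}$. Hence the heavy classes contribute at most $\epsilon/(2\lambda^2)$ on average. □

Next we construct a margin loss that is nearly affine at the scale of the sampling fluctuations. It uses two regularizers, one for heavy classes and one for light classes.

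**Lemma 2** *For each $\theta\in(0,1]$ there is a function $\phi:\mathbb R^{\mathcal Y}\times\mathcal Y\to[0,1]$ with the following properties.*

*(a) $\phi(v,y)=1$ if $\mathtt{mar}(v,y)\le\theta/4$, and $\phi(v,y)=0$ if $\mathtt{mar}(v,y)\ge3\theta/4$.*

*(b) For each probability vector $v$ and label $y$ there is an affine function $A$ such that, for every $M\ge M_1$, the empirical distribution $\hat v$ of $M$ independent draws from $v$ satisfies*

$$E\big(\phi(\hat v,y)-A(\hat v)\big)^2\le C\,\frac{M_1^2+\theta^{-4}\|v-u\|_2^2}{M^2}.$$

*Proof.* Let $\beta=8\ln K/\theta$. With $\pi$ ranging over the probability vectors on $\mathcal Y\setminus\{y\}$, define

$$\Omega(\pi)=\frac\theta8\|\pi\|_{4/3}^2+\frac1\beta\sum\nolimits_c\pi_c\ln\pi_c,\qquad R(v)=\max_\pi\{\langle\pi,v\rangle-\Omega(\pi)\}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3/8]$ and $0$ on $[5/8,\infty)$. Put $\phi(v,y)=\chi((v_y-R(v))/\theta)$. Since $|\Omega|\le\theta/8$, property (a) holds.

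For (b), let $\pi$ be the maximizer at $v$. The entropy term makes all its coordinates positive. Put

$$\xi=\hat v-v,\qquad X=(\xi_y-\langle\pi,\xi\rangle)/\theta,\qquad W=R(\hat v)-R(v)-\langle\pi,\xi\rangle\ge0 .$$

With $z_0=(v_y-R(v))/\theta$, we have $\phi(\hat v,y)=\chi(z_0+X-W/\theta)$. The affine function $A(\hat v)=\chi(z_0)+\chi'(z_0)X$ therefore satisfies

$$|\phi(\hat v,y)-A(\hat v)|\le C(X^2+W/\theta).\tag{3}$$

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [1]. The optimality condition for $\pi$ thus gives

$$W\le\max_{\pi'}\Big\{\langle\pi'-\pi,\xi\rangle-\frac\theta{24}\|\pi'-\pi\|_{4/3}^2-\frac1\beta\mathrm{KL}(\pi'\|\pi)\Big\}.$$

Split the coordinates as $\xi=a+b+Z/\beta$. Here $Z/\beta$ carries the light classes, $a$ carries the heavy classes with $|\xi_c|\le1/M$, and $b$ carries the other heavy classes. Hölder's inequality and the variational formula for relative entropy give

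$$W\le\frac2M+\frac{6\|b\|_4^2}\theta+\frac Y\beta,\qquad Y=\ln\sum\nolimits_c\pi_ce^{Z_c}-\langle\pi,Z\rangle\ge0,\tag{4}$$

and clearly

$$|X|\le\frac2{M\theta}+\frac{2\|b\|_4}\theta+\frac{|Z_y|+|\langle\pi,Z\rangle|}{8\ln K}.\tag{5}$$

*Heavy classes.* If $Mv_c\ge1$, then $E\xi_c^4\le3v_c^2/M^2+v_c/M^3\le4v_c^2/M^2$. If $Mv_c<1$, then $b_c\ne0$ requires at least two draws of $c$, so

$$Eb_c^4\le M^{-4}\sum\nolimits_{j\ge2}j^4(Mv_c)^j/j!\le Cv_c^2/M^2 .$$

Summing over the heavy classes gives $E\|b\|_4^4\le C\|v-u\|_2^2/M^2$.

*Light classes.* Put $\kappa=M_1/M\le1$ and $s=\kappa\ln K$. Then $\beta/M=\kappa\ln(1+K\theta)/8$. For $|\omega|\le4/\kappa$ and $z=\omega\beta/M$, we have $e^{|z|}\le\sqrt{1+K\theta}$, and so

$$\ln Ee^{\omega Z_c}\le\frac{2M}K(e^z-1-z)\le\frac MKz^2e^{|z|}\le\omega^2s\,\frac{\sqrt{1+K\theta}\,\ln(1+K\theta)}{K\theta}\le\omega^2s .$$

The values $\omega=1$ and $\omega=\pm2/\sqrt s$ are allowed. Hence, for every $c$,

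$$Ee^{Z_c}\le e^s,\qquad Ee^{2|Z_c|/\sqrt s}\le2e^4,\qquad EZ_c^4\le Cs^2 .$$

We claim that $EY^2\le Cs^2$. If $s\ge1$, this follows from $E\langle\pi,Z\rangle^2\le Cs$ and the Markov bound $P[\ln\sum_c\pi_ce^{Z_c}>s+z]\le e^{-z}$. If $s<1$, comparing power series gives

$$Y\le\sum\nolimits_c\pi_c(e^{Z_c}-1-Z_c)\le s\sum\nolimits_c\pi_ce^{|Z_c|/\sqrt s},$$

and the claim follows from Jensen's inequality.

Finally, $1/(M\theta)\le\kappa$. By (4) and (5), both $EW^2/\theta^2$ and $EX^4$ are at most $C(\kappa^2+\|v-u\|_2^2/(M^2\theta^4))$. Now (3) gives (b). □

**Theorem 1.** *With probability at least $1-\delta$ over $S$, the following holds simultaneously for all $0<\theta\le r\le1$ and $0<\epsilon\le1$. Every vote $f$ with $\mathtt{rad}(f)\le r$ and $err_S^\theta(f)\le\epsilon$ satisfies*

$$err_g(f)\le err_S^\theta(f)+C\big(\sqrt{\epsilon B}+B\big),\qquad B=\frac1m\Big(\frac{\Gamma\ln n}{\theta^2}+\ln\frac1\delta\Big).$$

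*Proof.* First fix $\theta,r,\epsilon$. For a function $F(x,y)$, write $\mathcal D[F]$ for its expectation and $S[F]$ for its sample mean.

*Step 1: deviations of finitely many functions.* Let $|F|\le1$ and $0<\zeta\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the variable $\exp(\zeta\mathcal D[F]-\zeta F-\zeta^2F^2)$ has mean at most one. As in [22], Markov's inequality shows that

$$\mathcal D[F]-S[F]\le\zeta S[F^2]+\frac\Lambda{\zeta m}\tag{6}$$

except with probability $e^{-\Lambda}$.

Put $N_j=2^j\lceil M_0\rceil$ and $\eta=\min\{1/2,\sqrt{B/\epsilon}\}$. Let $J\ge0$ be the largest integer with $3^J\eta\le1/2$. Let $\mathcal G_j$ be the set of equally weighted votes of $N_j$-tuples from $H$, so that $|\mathcal G_j|\le n^{N_j}$. Define

$$\phi_g=\phi(g(x),y),\qquad\Delta_{g,g'}=\phi_{(g+g')/2}-\tfrac12(\phi_g+\phi_{g'}),\qquad I_{g,g'}=\mathbb I[\|g(x)-g'(x)\|_\infty>\theta/16].$$

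Set $\Lambda_j=2N_j\ln n+\ln(2^{j+3}/\delta)\le C2^jmB$. By a union bound, with probability at least $1-\delta$, inequality (6) holds for

- all $\phi_g$ with $g\in\mathcal G_0$, using $(\zeta,\Lambda)=(\eta,\Lambda_0)$;
- all $\Delta_{g,g'}$ with $g,g'\in\mathcal G_j$ and $j<J$, using $(3^j\eta,\Lambda_j)$;
- all $I_{g,g'}$ with $g,g'\in\mathcal G_J$, using $(1/2,\Lambda_J)$.

Fix such a sample and a vote $f$ as in the statement, and put $\tau=err_S^\theta(f)\le\epsilon$. Let $g_j,g_j'$ be independent $N_j$-samples of $f$. From now on, $E$ averages over these votes.

*Step 2: second moments.* Consider an example where $f$ has margin above $\theta$. There, $\phi$ vanishes at every vector within $\ell_\infty$-distance $\theta/32$ of $f(x)$. Lemma 1 therefore gives the first of the bounds

$$ES[\phi_{g_j}]\le\tau+\epsilon4^{-j},\qquad ES[I_{g_j,g_j'}]\le2\epsilon4^{-j},\tag{7}$$

and it gives the second by the triangle inequality. For the same reason, these examples contribute at most $2\epsilon4^{-j}$ to $ES[\Delta_{g_j,g_j'}^2]$.

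On the remaining $\tau m$ examples, apply Lemma 2(b) with $M=N_j$ and $M=N_{j+1}$. The affine function cancels in $\Delta_{g_j,g_j'}$. Since $\|f(x)-u\|_2\le1$, these examples contribute at most

$$C\big(\epsilon M_1^2+\theta^{-4}\min\{\epsilon,r^2\}\big)/N_j^2 .$$

Moreover, $\min\{\epsilon,r^2\}\le C\epsilon\ln^2(1+r/\sqrt\epsilon)\le C\epsilon\Gamma^2$. Thus

$$ES[\Delta_{g_j,g_j'}^2]\le C\epsilon4^{-j}.\tag{8}$$

*Step 3: summing over levels.* The vote $(g_j+g_j')/2$ is an $N_{j+1}$-sample, so at every point

$$E\phi_{g_J}=E\phi_{g_0}+\sum\nolimits_{j<J}E\Delta_{g_j,g_j'}.$$

Average (6) over the random votes, and use (7), (8) and $\phi^2\le\phi$. This gives

$$E\mathcal D[\phi_{g_J}]-ES[\phi_{g_J}]\le C\sum_{j\ge0}\Big(\eta\epsilon\,(3/4)^j+\frac B\eta\,(2/3)^j\Big)\le C(\eta\epsilon+B/\eta).\tag{9}$$

*Step 4: returning to $f$.* By Lemma 2(a),

$$err_g(f)\le E\mathcal D[\phi_{g_J}]+P_{x,g_J}[\|g_J(x)-f(x)\|_\infty>\theta/8].$$

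Suppose a coordinate of $g_J(x)$ deviates from its mean by more than $\theta/8$. A binomial median lies within one of the mean [13], and $1/N_J\le\theta/16$. Hence $I_{g_J,g_J'}=1$ with conditional probability at least $1/2$. By (6) and (7), the last term above is at most

$$2E\mathcal D[I_{g_J,g_J'}]\le C(\epsilon4^{-J}+2^JB).$$

The choice of $J$ gives $4^{-J}\le6\eta$ and $2^J\le1/\eta$. Combining these bounds with (7) and (9),

$$err_g(f)\le\tau+C(\eta\epsilon+B/\eta)\le\tau+C(\sqrt{\epsilon B}+B).$$

*Step 5: all parameters at once.* Apply the result to every admissible triple $(\theta,r,\epsilon)$ of powers of $1/2$, with failure probability $\delta\theta r\epsilon/8$. Since $r\ge\theta$, concavity gives $\Gamma/\theta^2\ge\ln(1+\epsilon^{-1/2})/\theta$. The extra term $\ln(8/(\theta r\epsilon))$ is therefore at most $C\Gamma/\theta^2$. For general parameters, round $\theta$ down and round $r$ and $\epsilon$ up. This preserves the hypotheses, does not increase the margin error, and multiplies $\Gamma/\theta^2$ by at most $8$. □

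The theorem yields a bound in the form used in [18].

**Corollary 1** *With probability at least $1-\delta$, for all $\theta\in(0,1]$, the vote $f$ of every sub-ensemble of size $k$ and diversity $q$ satisfies*

$$err_g(f)\le err_S^\theta(f)+\frac C{\sqrt m}\left(\frac{\ln n}{\theta^2}\Big(\sqrt{\tfrac1k+(1-\tfrac1k)(1-q)}+\frac{\theta\ln K}{\ln(1+K\theta)}\Big)+\ln\frac1\delta\right)^{1/2}.$$

*Proof.* Apply Theorem 1 with $\epsilon=1$ and $r=\max\{\theta,\mathtt{rad}(f)\}$. Use (2), $\ln(1+r)\le r$ and $\ln K/\ln(1+K\theta)\ge1/2$. The bound is trivial when $B>1$, and $B\le\sqrt B$ otherwise. □

### 3.3 Remarks and Discussions

Theorem 2 below shows that $\Gamma$ cannot be reduced by more than a constant factor. Within the range of that theorem, the effect of diversity is as follows.

| Number of classes | Order of $\Gamma$ |
|---|---|
| $K=2$ | $\ln(2/\epsilon)$ |
| $K\le1/\theta$ | $\ln(1+r/\sqrt\epsilon)+\ln(K/\epsilon)/K$ |
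| $K\ge1/\theta^2$ | $\ln(1+r/\sqrt\epsilon)$ |

For two classes, the order of the gap does not depend on diversity. For $K\le1/\theta$ and constant $\epsilon$, the complexity has order $(r+\ln K/K)\ln n/\theta^2$. It falls in proportion to the radius until it has been divided by about $K/\ln K$.

For $K\ge1/\theta^2$, consider votes with no empirical margin errors. When $\epsilon\ge r^2$, the sample size that guarantees them error $O(\epsilon)$ has order $r\ln n/(\theta^2\epsilon^{3/2})$. Their worst-case error therefore decays as $(r\ln n/(\theta^2m))^{2/3}$ until it reaches order $r^2$.

We always have $\Gamma\le C\ln(2/\epsilon)$. Taking $r=1$ and $\epsilon=\max\{err_S^\theta(f),\ln n/(\theta^2m)\}$ recovers the bound of [17] and extends it to every $K$.

These comparisons hold the margin fixed. Adding random guessers shrinks $r$ and $\theta$ by the same factor, which increases $\Gamma/\theta^2$. The gain arises when the voters are individually weak, but their mistakes are so scattered that the correct class keeps a clear lead.

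## 4 Pruning Diverse Votes

The factor $\Gamma$ also bounds the number of members needed to preserve the margins of a vote. We obtain a greedy forward method by applying the method of conditional expectations [24] to Lemma 1.

Let $k=\lceil M_0\rceil$. For a list $G$ of at most $k$ classifiers, with repetitions allowed, let $G_{ic}$ be the number that predict $c$ at $x_i$. Define

$$\Phi(G)=\sum_{i,c}P\Big[\big|G_{ic}+\mathrm{Bin}(k-|G|,f_c(x_i))-kf_c(x_i)\big|>k\theta/32\Big].$$

This is a sum of binomial tails, and it uses no labels.

**Algorithm 1** Greedy pruning of a diverse vote

**Input:** vote $f$, inputs $x_1,\dots,x_m$, and $\theta,r,\epsilon\in(0,1]$ with $\mathtt{rad}(f)\le r$

**Output:** list $G$ of $k$ classifiers

1. Start with the empty list $G$.
2. Among the classifiers with positive weight in $f$, append to $G$ one that minimizes the resulting value of $\Phi$.
3. Repeat step 2 until $|G|=k$.

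**Proposition 1** *Algorithm 1 returns $O(\Gamma/\theta^2)$ classifiers whose vote $g$ satisfies $err_S^{\theta/2}(g)\le err_S^\theta(f)+\epsilon$.*

*Proof.* Lemma 1 gives $\Phi(\emptyset)\le\epsilon m$. If the next classifier were drawn from the weights of $f$, the expected value of $\Phi$ would be unchanged. Hence the greedy step does not increase it. At the end, $\Phi$ counts the pairs $(i,c)$ with $|g_c(x_i)-f_c(x_i)|>\theta/32$. So all but $\epsilon m$ margins change by at most $\theta/16$. □

## 5 Tightness Studies

We now construct pools on which Theorem 1 is attained up to a constant factor.

### 5.1 Settings

Until Theorem 2, assume that

$$200\theta\le r\le1,\qquad\epsilon\le10^{-5},\qquad K\le2\theta^{-2},\qquad n\ge(\theta^{-1}\ln(2/\epsilon))^{C_0},$$

where $C_0$ is a sufficiently large absolute constant. We use one parameter setting for each term of $\Gamma$.

| Setting | $L$ | $\mu$ | $p$ | $p'$ |
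|---|---|---|---|---|
| A | $1$ | $\max\{r^2/4,\,10^4\epsilon\}$ | $r/(16\sqrt\mu)$ | $p$ |
| B | $K-1$ | $1$ | $1/(2K)$ | $0$ |

In both settings, $Lp\le1/2$, $\mu/\epsilon\ge10^4$, $p'\le1/8$ and $p'\sqrt\mu\le r/16$. Put

$$\Gamma_*=\frac{\theta\ln(L\mu/\epsilon)}{\ln(1+8\theta/p)}.$$

In setting A, checking the two possible values of $\mu$ gives $\Gamma_*\ge\frac p8\ln(\mu/\epsilon)\ge\ln(1+r/\sqrt\epsilon)/C$. In setting B, $\Gamma_*$ is at least $1/32$ of the second term of $\Gamma$. We choose the setting with the larger $\Gamma_*$ and define

$$t=\Big\lfloor\frac{\ln n}{4\ln(1+8\theta/p)}\Big\rfloor,\qquad d=t\Big\lceil\frac1{8\theta}\Big\rceil,\qquad\alpha=\frac td,\qquad U=\Big\lceil\frac{d\mu}\epsilon\Big\rceil .$$

The assumptions ensure that $t\ge1$, $7\theta\le\alpha\le8\theta$, and

$$\frac\epsilon2\le\frac{\mu d}U\le\epsilon,\qquad d\ln\frac{L\mu}\epsilon\ge\frac{\Gamma\ln n}{C\theta^2}.\tag{10}$$

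**The distribution.** The true label is always $0$. With probability $\mu$, the input is uniform on the grid $\{1,\dots,U\}^L$. Otherwise it is a special point $x_\circ$. The *cell* $(j,i)$ is the set of grid points whose $j$th coordinate is $i$. Given a set $T$ of cells, $\nu(x)$ denotes the number of cells of $T$ that contain $x$.

**The pool.** The pool consists of $n$ independent classifiers from the following law $\mathcal P$. Switch on each cell independently with probability $p$. Independently choose a uniformly random ordering of $\{1,\dots,L\}$ and a random default label. At a grid point $x$, predict the first $j$ in this ordering whose cell containing $x$ is on. If there is no such $j$, predict the default label.

Each $j\in\{1,\dots,L\}$ is predicted through its cell with probability at most $p$. The probability vector

$$v^*=(1-2\theta-2p')\,u+p'(e_0+e_1)+2\theta e_0$$

has $v_j^*\ge p$ for these $j$. We can therefore choose the law of the default label so that the prediction at every grid point has law $v^*$. At $x_\circ$, predict an independent label with law $(1-2\theta)u+2\theta e_0$. Both vectors have margin $2\theta$.

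### 5.2 Results

First we show that a diverse sub-ensemble can place its errors on any prescribed $d$ cells.

**Lemma 3** *Fix a set $T$ of $d$ cells. With probability at least $0.99$, the pool has a sub-ensemble whose vote $f$ has margin above $\theta$ wherever $\nu=0$, has negative margin wherever $\nu\ge1$, and satisfies*

$$\|f(x)-u\|_2\le3\theta+2p'\,\mathbb I[x\ne x_\circ]+16\theta\,\nu(x)\quad\text{for all }x.$$

*Proof.* Define a law $\mathcal Q$ by drawing from $\mathcal P$ and then also switching on a uniformly random $t$-subset $A$ of $T$. Let $v(x)$ be the law of the prediction at $x$ under $\mathcal Q$.

Where $\nu(x)=0$, the law is unchanged and has margin $2\theta$. At any grid point, the prediction changes with probability at most $\alpha\nu(x)$, so $\|v(x)-v^*\|_2\le16\theta\nu(x)$.

Suppose $\nu=\nu(x)\ge1$, and let $(j,i)\in T$ contain $x$. The probability $\sigma$ that no cell of $A$ contains $x$ is at most $(1-\alpha)^\nu\le1/(1+\alpha\nu)$. On that event the prediction has law $v^*$, and off it the prediction is never $0$. Independently of $A$, with probability $(1-p)^L\ge1/2$, no cell containing $x$ was originally on. By symmetry among the $\nu$ cells,

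$$v_j(x)-v_0(x)\ge\frac{1-\sigma}{2\nu}-2\theta\sigma\ge\frac{\alpha/2-2\theta}{1+\alpha\nu}\ge\frac\theta K .$$

It therefore suffices to find a sub-ensemble with $\|f(x)-v(x)\|_\infty\le\theta/(4K)$ for all $x$.

On the space of the underlying random choices, $\mathcal Q$ has density $\varrho=p^{-t}E_A\,\mathbb I[\text{all cells of }A\text{ are on}]$ with respect to $\mathcal P$. If $A'$ is an independent copy of $A$, then

$$E_{\mathcal Q}\varrho=E\,p^{-|A\cap A'|}\le(1+\alpha/p)^t\le n^{1/4}.$$

For the first inequality, expand $(1+(1/p-1))^{|A\cap A'|}$ over subsets of $A$. A fixed set of $i$ cells lies in $A'$ with probability at most $\alpha^i$.

Now keep each pool member independently with probability $n^{-1/2}\varrho\,\mathbb I[\varrho\le\sqrt n]$. Given their number, the members kept are independent draws from $\mathcal Q$ conditioned on $\varrho\le\sqrt n$. By Markov's inequality, this law is within total variation distance $n^{-1/4}\le\theta/(8K)$ of $\mathcal Q$.

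The number kept is binomial with mean at least $\sqrt n/2$, so it is at least $\sqrt n/4$ except with probability $e^{-\sqrt n/16}$. In that case, by Hoeffding's inequality, the required approximation fails with probability at most

$$2K(U^L+1)\exp\big(-\sqrt n\,\theta^2/(128K^2)\big).$$

We have $L<K\le2\theta^{-2}$ and $U\le C\ln n/(\theta^2\epsilon)$. So the two failure probabilities sum to at most $0.01$ when $C_0$ is large. □

Next we find cells that the sample underrepresents. Put

$$\gamma=\min\Big\{1,\sqrt{\frac{U\ln(L\mu/\epsilon)}{4\mu m}}\Big\}.$$

**Lemma 4** *With probability at least $0.19$ over $S$, at most $\mu m$ examples lie in the grid and there is a set $T$ of $d$ cells with*

$$S[\nu^2]\le20,\qquad S[\nu\ge1]\le(1-\gamma)\epsilon,\qquad\mathcal D[\nu\ge1]-S[\nu\ge1]\ge\gamma\epsilon/4 .$$

*Proof.* Greenberg and Mohri [8] showed that $P[\mathrm{Bin}(N,a)\ge Na]>1/4$ for $a>1/N$. Applying this to the number of failures, and checking $N\le2$ directly, gives

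$$P[\mathrm{Bin}(N,a)\le Na]\ge1/4\qquad\text{for }a\le1/2.\tag{11}$$

Since $\mu\le1/4$ or $\mu=1$, at most $\mu m$ examples lie in the grid with probability at least $1/4$. Condition on any such set of indices.

Process the coordinates $j=1,\dots,L$ in order. Call a grid example *free* if it lies in no cell selected so far. At stage $j$, reveal the $j$th coordinates of only the $m_j$ free examples. Call a cell $(j,i)$ *sparse* if it contains at most $(1-\gamma)m_j/U$ of them. Add sparse cells to $T$ as long as $|T|<d$.

Given the past, the count in a cell has law $\mathrm{Bin}(m_j,1/U)$. The density of $\mathrm{Bin}(m_j,(1-\gamma)/U)$ with respect to this law has second moment

$$\big(1+\gamma^2/(U-1)\big)^{m_j}\le e^{2\mu m\gamma^2/U}\le\sqrt{L\mu/\epsilon}.$$

By (11) and the Cauchy–Schwarz inequality, each cell is sparse with conditional probability at least $p_*=\frac1{16}\sqrt{\epsilon/(L\mu)}$. Note that $LUp_*\ge\frac d{16}\sqrt{L\mu/\epsilon}\ge6d$.

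Multinomial counts are negatively associated [12]. In particular, a product of nonnegative nondecreasing functions of distinct counts has expectation at most the product of the expectations. Applying this at each stage, the total number $V$ of sparse cells satisfies

$$Ee^{-V}\le e^{-LUp_*/2}\le e^{-3d}.$$

Hence $|T|=d$ at the end, except with probability $e^{-2}$.

Once an example ceases to be free, its later coordinates are never revealed. Given the whole process, its value of $\nu-1$ is thus a sum of independent indicators with total mean at most $d/U\le10^{-4}$. All other examples have $\nu=0$. So $ES[\nu^2]\le2$, and $S[\nu^2]\le20$ except with probability $0.1$. All the events above hold together with probability at least $(0.9-e^{-2})/4>0.19$.

Let $d_j$ cells be selected at stage $j$, and put $\psi(z)=1-\prod_j(1-zd_j/U)$. Then $\mathcal D[\nu\ge1]=\mu\psi(1)$. Sparseness gives $m_{j+1}\ge m_j(1-(1-\gamma)d_j/U)$, so $S[\nu\ge1]\le\mu\psi(1-\gamma)$. Finally, $\psi(0)=0$ and $d/(2U)\le\psi'\le d/U$ on $[0,1]$. The remaining claims follow from (10). □

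**Theorem 2.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $K\ge2$, $0<200\theta\le r\le1$, $0<\epsilon\le1$, $m\ge1$ and $n\ge(\theta^{-1}\ln(2/\epsilon))^{C_1}$. Then there are a pool of $n$ classifiers and a distribution such that, with probability at least $1/6$ over $S$, the vote $f$ of some sub-ensemble has $\mathtt{rad}(f)\le r$, $err_S^\theta(f)\le\epsilon$ and*

$$err_g(f)-err_S^\theta(f)\ge c_1\min\Big\{\epsilon,\sqrt{\frac{\epsilon\,\Gamma\ln n}{\theta^2m}}\Big\}.$$

*If $m\le c_1\Gamma\ln n/(\theta^2\epsilon)$, this vote also has $err_S^\theta(f)=0$.*

*Proof.* Replacing $\epsilon$ by $10^{-5}\epsilon$ increases $\Gamma$ and affects only the constants, so we may assume $\epsilon\le10^{-5}$.

If $K>K'=\lceil\theta^{-2}\rceil$, we use only $K'$ labels. This moves $u$ by at most $\theta$ in Euclidean norm. It reduces $\Gamma$ by a factor of at most $4$, because $\ln K/\ln(1+K\theta)\in[1/2,2]$ for all $K\ge\theta^{-2}$, and $\ln(1/\epsilon)/\ln(1+K\theta)$ decreases in $K$. Thus the construction of Section 5.1 applies.

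Draw the pool independently of $S$. Choose $T$ by Lemma 4 and then $f$ by Lemma 3. Both steps succeed with probability at least $0.19\cdot0.99>1/6$. By averaging, some fixed pool succeeds with this probability over $S$.

On success, Minkowski's inequality gives

$$\mathtt{rad}(f)\le\sqrt2\,\big(4\theta+2p'\sqrt\mu+16\sqrt{20}\,\theta\big)\le\sqrt2\,(r/8+76\theta)\le r .$$

Moreover, $err_g(f)=\mathcal D[\nu\ge1]$ and $err_S^\theta(f)=S[\nu\ge1]$. So the gap is at least $\gamma\epsilon/4$, and the margin error is at most $(1-\gamma)\epsilon$. By (10), $\gamma^2\ge\min\{1,\Gamma\ln n/(C\theta^2\epsilon m)\}$, which proves both claims. □

## 6 Conclusion and Future Work

At a fixed margin, the worst-case regularizing effect of pairwise diversity is described, up to absolute constants, by the factor $\Gamma$ in (1). For two classes the effect is bounded by a constant. For many classes, the radius from [18] multiplies the complexity term until a floor is reached, and this floor has order $\ln K/K$ at small margins and constant error.

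Our lower bound concerns guarantees that hold for all diverse sub-ensembles, so a particular pruning algorithm may do better. It also does not cover very small pools or radii below $200\theta$. We have not optimized the constants or run experiments. Natural next questions are the corresponding law for pools of finite VC-dimension, and the further gain available from agreement among three or more classifiers.
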